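# Stable Members of Broyden's Family that Minimise a Quadratic without Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A quasi-Newton method for minimising a function $F$ of $n$ variables, with gradient $f$, generates its iterates by

$$p_i=-H_if_i,\qquad x_{i+1}=x_i+t_ip_i, \tag{1.1}$$

and corrects the matrix $H_i$ after each step. Broyden [2] called such a method *stable* if its corrections are always defined and no $H_i$ is singular, and *exact* if it solves a linear problem in finitely many steps. He analysed two algorithms for minimisation. The symmetric rank-one (SR1) formula is exact whatever the step lengths, so long as it does not break down, but it may break down or lose positive definiteness. The other algorithm is a one-parameter family, which he proved stable and exact when the parameter is nonnegative and every line search is exact.

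The SR1 formula itself belongs to the family. It is therefore natural to ask whether the parameter can be chosen so as to secure the advantages of both algorithms. Can a member of the family keep every $H_i$ positive definite and yet be exact for arbitrary step lengths? If so, how many steps must it take?

Let $F$ be a strictly convex quadratic with minimiser $x^*$, and let the arithmetic be exact. Denote by $N$ the first index for which

$$x_N+p_N=x^*, \tag{1.2}$$

with $N=\infty$ if there is none. Thus the solution is reached in at most $N$ steps if the last has $t_N=1$. Our main results are the following.

(i) There is an explicit choice of the parameter which, for $n\ge2$ and arbitrary nonzero step lengths, preserves positive definiteness and gives $N\le 3n-3$. It gives $N\le 2n-1$ unless the SR1 denominator is exactly zero at some step. A random factor in the parameter makes the probability of this exception zero on every problem.

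(ii) For $n\ge3$ the number $2n-1$ is optimal. No rule for the parameter that preserves positive definiteness can guarantee less, even if it is randomised and remembers everything it has computed. This remains so when every step is $1-\epsilon$ times the exact one, with $\epsilon>0$ fixed but arbitrarily small.

Exact line searches give $N\le n+1$, and so does SR1 when it does not break down. Within the family, therefore, positive definiteness together with freedom of step length costs a factor of essentially two.

The earlier methods known to us that combine these properties all depart from the family. Powell [14] obtained termination with unit steps by omitting the update at every other iteration. Dixon [4] and Nazareth [11] modified the search directions. Davidon [3] updated with projected vectors; see also Powell [15]. More recently Ansari-Önnestam and Forsgren [1] obtained $N\le n+1$ for arbitrary step lengths by rebuilding the matrix at each step from two specially maintained vectors. Result (ii) shows that a positive definite method must leave the family if it is to guarantee so small a number. Kolda, O'Leary and Nazareth [9], and Forsgren and Odland [6], obtained termination for other modifications, with exact line searches.

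Inside the family, Fletcher [5] gave up finite termination in order to dispense with the line search. Powell [16] showed that with unit steps the BFGS and DFP formulae can be slow even in two variables. Switching between SR1 and a rank-two formula is an old idea [3], [10], as is the use of parameters beyond the BFGS value [17]. We use both. The new observation is that the error of the previous line search reveals how far beyond the BFGS value it suffices to go. The count $2n-1$ recalls Gay's bound of $2n$ unit steps for Broyden's rank-one method for equations [7], but that method preserves neither symmetry nor definiteness, and the mechanism is different.

**2. The One-Parameter Family.** Put $s_i=t_ip_i$ and $y_i=f_{i+1}-f_i$, where $t_i\neq0$. When a single step is discussed we omit the subscript $i$ and write $+$ for $i+1$. Suppose that $H$ is symmetric and positive definite and that $s^Ty>0$, and define

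$$b=s^Ty,\qquad a=\frac{y^THy}{b},\qquad c=\frac{s^TH^{-1}s}{b}=-\frac{t\,s^Tf}{b},\qquad w=Hy-as. \tag{2.1}$$

Then $w^Ty=0$ and $s^Tf_+=(1-c/t)b$. For a quadratic, $c$ is the step length that an exact line search would give.

The family may be written

$$H_+=\Big(I-\frac{sy^T}{b}\Big)H\Big(I-\frac{ys^T}{b}\Big)+\frac{ss^T+\sigma ww^T}{b}, \tag{2.2}$$

and every member satisfies $H_+y=s$. The parameter used in [2] is $\beta=(1+a\sigma)/b$. The BFGS and DFP formulae are $\sigma=0$ and $\sigma=-1/a$. The SR1 formula, which requires $a\ne1$, is given by

$$\sigma=\bar\sigma=1/(1-a). \tag{2.3}$$

It is convenient to put

$$g=1+\sigma(a-1/c). \tag{2.4}$$

The following lemma collects some standard facts.

LEMMA 1. *We have $ac\ge1$, with equality if and only if $w=0$. The matrix $H_+$ is positive definite if and only if $g>0$, and $\det H_+=cg\det H$. The SR1 matrix is defined and positive definite if and only if $\min(a,c)<1$, and then $c\ne1$. If $g>0$, then*

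$$p_+=\frac{c-t}{t}\,s-\frac{cg}{t}\,w, \tag{2.5}$$

$$w^TH_+^{-1}w=b(a-1/c)/g. \tag{2.6}$$

*Proof.* Let $z=cy-H^{-1}s$. Then $s^Tz=0$ and $w^Tz=b(ac-1)$, and (2.2) gives $H_+z=cgw$. This proves (2.6) whenever $g\ne0$ and $H_+$ is nonsingular. It also proves (2.5), since $f_+=(1-c/t)y+z/t$.

The BFGS matrix is positive definite and has determinant $c\det H$ [12, Chapter 6]. Eq. (2.6) with $\sigma=0$ therefore gives the first assertion. The second follows because $H_+$ is obtained from the BFGS matrix by adding $\sigma ww^T/b$. Finally, $\sigma=\bar\sigma$ gives

$$g=(1-1/c)/(1-a), \tag{2.7}$$

and since $ac\geq 1$ this is positive precisely when $a<1$ or $c<1$. ∎

Henceforth every $H_i$ is required to be positive definite.

**3. Quadratic Functions.** Let $F$ be quadratic with positive definite Hessian $A=U^TU$. The change of variables $x\to U(x-x^*)$, $H\to UHU^T$ preserves (1.1), (2.2) and the scalars $a,b,c$. We may thus assume in all proofs that $A=I$, $f=x$ and $y=s$. With $E=H-I$ and $\Pi=I-ss^T/b$ we then have

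$$w=\Pi Es=Es-(a-1)s,\qquad E_+=\Pi E\Pi+\sigma ww^T/b. \tag{3.1}$$

If $a\ne1$ this may be written

$$E_+=\bar E+(\sigma-\bar\sigma)\frac{ww^T}{b},\qquad \bar E=E-\frac{Ess^TE}{s^TEs}. \tag{3.2}$$

Here $\bar Es=0$, and the restriction of $\bar E$ to $s^\perp$ is a Schur complement. Hence $E$ is congruent to the direct sum of this restriction and the number $a-1$.

Let $K(E,z)$ be the span of $z,Ez,E^2z,\dots$. In the Lanczos basis, obtained by orthonormalising these vectors, $E$ is represented by a tridiagonal matrix with nonzero off-diagonal elements [8]. Such a matrix has nullity at most one, and by the three-term recurrence no two consecutive trailing principal minors vanish. Define

$$l_i=\dim K(E_i,p_i),\qquad r_i=\dim K(E_i,E_ip_i).$$

Then $l_i=r_i$ if $p_i$ is orthogonal to the null space of $E_i$, and $l_i=r_i+1$ otherwise. Since $E_ip_i=H_i(x_i+p_i)$, the index $N$ is the first for which $r_N=0$.

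THEOREM 1. *Let $i<N$.*

(a) $r_{i+1}\le l_i-1\le r_i$.

(b) *If $l_i=r_i+1$, then $r_{i+1}=r_i-1$ when step $i$ uses the SR1 formula, and $r_{i+1}=r_i$ when it does not.*

(c) *If $t_i=c_i$, then $l_{i+1}=l_i-1$. If $t_i\ne c_i$, then $l_{i+1}=r_{i+1}+1$.*

*Proof.* If $w=0$ then $l_i=r_i=1$, and the assertions follow from (2.5) and $E_+s=0$. Let $w\ne0$, and let $T$ be the Lanczos matrix of $E$ on $K(E,s)$. The first two basis vectors lie along $s$ and $w$, with $T_{11}=a-1$ and $T_{12}^2=\|w\|^2/b$. Let $T'$ and $T''$ be obtained from $T$ by deleting the first one and the first two rows and columns. An empty determinant is taken to be one.

By (3.1), the basis vectors other than the first form the Lanczos basis of $K(E_+,w)$, and the matrix of $E_+$ in this basis is

$$T'+\sigma T_{12}^2\operatorname{diag}(1,0,\dots,0). \tag{3.3}$$

By (2.5), $E_+p_+$ is a nonzero multiple of $E_+w$. Hence $r_{i+1}$ is the rank of (3.3), which proves (a).

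If $l_i=r_i+1$, then $0=\det T=(a-1)\det T'-T_{12}^2\det T''$ and $\det T'\neq0$. The determinant of (3.3) is therefore $(1+\sigma(a-1))\det T'$, which proves (b).

If $t=c$, then $p_+$ is a nonzero multiple of $w$. If $t\ne c$, then $p_+$ is not orthogonal to the null vector $s$ of $E_+$. This proves (c). ∎

COROLLARY. *Suppose that $t_i\neq c_i$ for all $i<N$. If $2\le N<\infty$, then exactly $r_2$ of the steps $2,\dots,N-1$ use the SR1 formula. If $H_1-A^{-1}$ is positive definite, $w_1\ne0$ and every $\beta_i\ge0$, then $N=\infty$.*

*Proof.* The first assertion follows from (b) and (c). For the second, suppose that $E$ is positive semidefinite and $Es\ne0$. Then $a>1$, and $\beta\ge0$ gives $\sigma\ge-1/a>\bar\sigma$. The step is thus not an SR1 step, and $E_+$ is positive semidefinite by (3.2). Moreover $E_2$ is positive definite on $s_1^\perp$, so that $r_2=l_1-1\geq1$. ∎

Thus the range $\beta\ge0$ of [2] is too small for our purpose. On the other hand, the progress made by an SR1 step is never lost, even though other updates destroy earlier secant equations. It suffices to make the SR1 formula admissible often enough, and the next lemma shows how the other steps can do this.

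LEMMA 2. *If $w\ne0$, then $1-c_+$ has the sign of $g\,w^TAw-b(a-1/c)$. In particular, $c_+<1$ if $\sigma\,w^TAw\ge b$.*

*Proof.* The number $1-c_+$ has the sign of $p_+^T(I-H_+^{-1})p_+$. Since $I-H_+^{-1}$ annihilates $s$, it has by (2.5) the sign of $\|w\|^2-w^TH_+^{-1}w$. Now apply (2.6), and note that $g>\sigma(a-1/c)$. ∎

**4. Algorithms that are Stable and Exact.** The curvature $w^TAw$ is not known when $\sigma$ has to be chosen, but a positive lower bound for it is enough. The following algorithm computes a lower bound $\omega_i$ with the help of one additional scalar $d_i$. The multipliers $\xi_i\in[1,2]$ are arbitrary.

*Algorithm A.* Set $d_1=0$. When $x_{i+1}$ and $f_{i+1}$ have been found, proceed as follows.

(a) If $d_i>0$ and $\min(a_i,c_i)<1$, use the SR1 formula and set

$$d_{i+1}=\max\{(s_i^Tf_{i+1})^2/b_i,\ (1-t_i)^2d_i\}.$$

(b) Otherwise set $d_{i+1}=(s_i^Tf_{i+1})^2/b_i$ and

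$$\omega_i=(a_i-1)^2t_i^2d_i, \tag{4.1}$$

except that when $i\ge2$ and $a_{i-1}=a_i=1$ this is replaced by

$$\omega_i=t_{i-1}^2d_{i-1}\,(w_{i-1}^Ty_i/b_{i-1})^2. \tag{4.2}$$

Take $\sigma_i=\xi_ib_i/\omega_i$ if $\omega_i>0$, and $\sigma_i=\xi_i$ if $\omega_i=0$.

If no bound on $N$ is required, a simpler rule without memory will serve.

*Algorithm B.* Use the SR1 formula if $\min(a_i,c_i)<1$. Otherwise choose $\sigma_i$ so that $g_i=2$, unless $w_i=0$, when the parameter is immaterial.

By Lemma 1 both algorithms preserve positive definiteness whenever $s_i^Ty_i>0$. They are therefore stable for every differentiable strictly convex function and all nonzero step lengths. In the next three theorems $F$ is a strictly convex quadratic and $n\ge2$. The point $x_1$, the positive definite matrix $H_1$ and the nonzero step lengths are arbitrary.

THEOREM 2. *Algorithm A gives $N\le3n-3$. If $a_i\ne1$ for $1<i<N$, it gives $N\le2n-1$.*

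*Proof.* We first show that $\omega_i\le\|w_i\|^2$. Let $P_i$ be the orthogonal projector on the null space of $E_i$. Then

$$P_is_i=-t_iP_if_i,\qquad P_if_{i+1}=(1-t_i)P_if_i .$$

The null space of $E_{i+1}$ always contains $s_i$, and after an SR1 step it also contains the null space of $E_i$. It follows by induction that

$$d_i\le\|P_if_i\|^2. \tag{4.3}$$

Since $P_iw_i=-(a_i-1)P_is_i$, the quantity (4.1) is at most $\|w_i\|^2$.

In the case (4.2) we may suppose that $d_{i-1}>0$. Let $z$ be a unit vector along $P_{i-1}s_{i-1}$, so that $(z^Ts_{i-1})^2\ge t_{i-1}^2d_{i-1}$. As $w_{i-1}=E_{i-1}s_{i-1}$ is orthogonal to $z$, Eq. (3.1) gives

$$E_iz=-(z^Ts_{i-1}/b_{i-1})\,w_{i-1}.$$

Since $w_i=E_is_i$, we obtain $\|w_i\|^2\ge(z^TE_is_i)^2\ge\omega_i$, as required.

Call a step $i<N$ *idle* if it is of type (b) and $d_i>0$, and *productive* otherwise. Let $R_i$ be $n$ minus the number of productive steps preceding step $i$. We claim that

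$$r_i\le R_i,\qquad\text{and}\qquad l_i\le R_i\ \text{ if } d_i=0. \tag{4.4}$$

This is true for $i=1$. Assume it for some $i<N$.

If the step is of type (a), then $l_i=r_i+1$ by (4.3), and Theorem 1(b) gives $r_{i+1}\le R_{i+1}$. Also $d_{i+1}>0$, for otherwise $t_i=c_i=1$, contrary to Lemma 1.

If the step is of type (b), then (4.4) gives $l_i-1\le R_{i+1}$, whether $d_i=0$ or not. Thus $r_{i+1}\le R_{i+1}$ by Theorem 1(a). If $d_{i+1}=0$, then $t_i=c_i$, and $l_{i+1}\le R_{i+1}$ by Theorem 1(c). This proves (4.4), and it follows that there are at most $n$ productive steps.

At an idle step $a_i\ge1$ and $c_i\ge1$. If $r_i$ were one, $s_i$ would be the sum of a null vector of $E_i$ and an eigenvector with nonzero eigenvalue, and $a_i-1$ and $c_i-1$ would have strictly opposite signs. Hence $r_i\ge2$, and in particular $w_i\neq0$. As the first step is productive, $2\le R_i\le n-1$. There are consequently at most $n-2$ runs of consecutive idle steps.

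If step $i$ is idle and $\omega_i>0$, then $\sigma_i\|w_i\|^2\ge b_i$. Lemma 2 gives $c_{i+1}<1$, so that the run ends at $i$. Now $\omega_i>0$ at every idle step with $a_i\ne1$. Under the additional hypothesis, therefore, $N-1\le n+(n-2)$.

In general, suppose that steps $i-1$ and $i$ are both idle. Then $a_{i-1}=1$. Either $a_i\neq1$ or (4.2) applies, and $w_{i-1}^Ts_i\ne0$ by (2.5). In both cases $\omega_i>0$. No run has more than two steps, and $N-1\le n+2(n-2)$. ∎

THEOREM 3. *Let each $\xi_i$ be drawn uniformly from $[1,2]$, independently of the past, after $t_i$ has been chosen. Then Algorithm A gives $N\le2n-1$ with probability one. The step lengths may depend on the earlier draws.*

*Proof.* Suppose that $a_i=1$, where $1<i<N$. Let $j$ be the last step of type (b) before $i$; it exists because the first step is of that type. Since $j+1<N$, we have $w_j\ne0$. Let $q_1,q_2,\dots$ be the Lanczos basis of $K(E_{j+1},w_j)$, and let $T$ be the corresponding matrix. By (3.3) this basis and all elements of $T$ except $T_{11}$ are independent of $\xi_j$, while $T_{11}$ is a strictly increasing function of $\xi_j$.

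Put $Z_k=\operatorname{span}(s_j,q_1,\dots,q_{k-1})$. We claim that, for $1\le k\le i-j$, the matrix $E_{j+k}$ annihilates $Z_k$ and is represented on $q_k,q_{k+1},\dots$ by the matrix left after $k-1$ steps of Gaussian elimination on $T$. We claim also that $s_{j+k}$ lies in $Z_{k+1}$ but not in $Z_k$.

For $k=1$ this follows from (2.5). If it holds for some $k<i-j$, then $s_{j+k}$ may be replaced by $q_k$ in the expression (3.2) for $\bar E$, so that the SR1 update performs the next elimination. The next step lies in the span of $s_{j+k}$ and $E_{j+k}s_{j+k}$. It does not lie in $Z_{k+1}$, since $j+k+1<N$. Hence $q_{k+1}$ exists and the next step lies in $Z_{k+2}$, proving the claim.

The equation $a_i=1$ therefore says that pivot number $i-j$ is zero, so that the leading principal minor of $T$ of that order vanishes. This minor is an affine function of $T_{11}$. It is not identically zero, because two consecutive trailing minors of the leading block cannot both vanish. Thus $\xi_j$ belongs to a set of at most $n-1$ numbers which is determined before $\xi_j$ is drawn. This has probability zero for each $j$, and Theorem 2 completes the proof. ∎

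THEOREM 4. *Algorithm B gives $N<\infty$.*

*Proof.* We compare trace and determinant, in the manner of Powell [13]. Suppose that $N=\infty$, so that every $w_i\ne0$. By Theorem 1 the SR1 formula is used at most $n$ times. For all large $i$, therefore, $a_i\ge1$, $c_i\ge1$ and $g_i=2$. Lemma 2 then gives $\sigma_i\|w_i\|^2/b_i\le\frac12$, and from (3.1) and Lemma 1,

$$\operatorname{tr}H_{i+1}\le\operatorname{tr}H_i+\tfrac12,\qquad \det H_{i+1}\ge2\det H_i .$$

This eventually contradicts $\det H_i\le(\operatorname{tr}H_i/n)^n$. ∎

**5. A Lower Bound.** We now show that the $n-2$ idle steps cannot in general be avoided. Let $n\ge3$ and $0<\delta<1$, and let $e_1,\dots,e_n$ be the coordinate vectors. Let $U$ be the upper bidiagonal matrix with

$$\text{diagonal }(1,\delta,\dots,\delta,\exp(-1/\delta)),\qquad\text{superdiagonal }(1,1+2\delta,\dots,1+2\delta),$$

and consider the problem

$$F(x)=\tfrac12\|Ux\|^2-e_1^Tx,\qquad x_1=0,\qquad H_1=I. \tag{5.1}$$

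THEOREM 5. *Let $n\ge3$, $\epsilon>0$ and $M>0$, and let $\delta$ be sufficiently small in terms of these numbers. Apply (1.1) and (2.2) to (5.1) with any parameters such that $\sigma_1\le M$ and every $H_i$ is positive definite, and with any nonzero step lengths such that*

$$|t_i-c_i|\ge\epsilon c_i,\qquad i<N. \tag{5.2}$$

*Then $N\ge2n-1$.*

The parameters after the first may be chosen with complete knowledge of $F$. The restriction on $\sigma_1$ is harmless for a rule that must learn about $F$ from its evaluations.

COROLLARY. *Let $n\ge3$, $0<\epsilon<1$ and $t_i=(1-\epsilon)c_i$. Suppose that a rule chooses $\sigma_i$ from the values of $F$ and $f$ on the lines searched so far, and preserves positive definiteness. Then there is a strictly convex quadratic on which it gives $N\ge2n-1$. For a randomised rule the quadratic can be chosen so that this has probability arbitrarily close to one.*

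*Proof.* On the first line searched in (5.1), $F(te_1)=\frac12t^2-t$ and $f(te_1)=t(e_1+e_2)-e_1$. Hence $\sigma_1$, or its distribution, is independent of $\delta$. Choose first $M$ and then $\delta$. ∎

The obstruction in (5.1) is a very small eigenvalue of $H_iA$ whose eigenvector is almost conjugate to the steps. A large parameter can make the SR1 formula admissible in spite of it, but the eigenvalue survives the update. We first formulate the properties that survive with it.

Suppose that Theorem 5 is false. There is then a sequence $\delta\to0$, and for each $\delta$ a run satisfying the hypotheses with $N\le2n-2$. All estimates below refer to this sequence. We pass to subsequences finitely many times, so that $N$, the dimensions that occur and the outcome of each distinction of cases may be taken independent of $\delta$. A quantity is *negligible* if it is $O(\delta^j)$ for every $j$. If it is not negligible, we may assume that its modulus exceeds a fixed power of $\delta$.

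We use the variables of Section 3, in which $A=I$, $H_1=UU^T$ and $p_1=e_1$. Put $v=e_n$, and call a subspace *hidden* if the orthogonal projection of $v$ on it is negligible.

Consider an index $i$ with $2\le i\le N$ and $w_{i-1}\neq0$. Let $q_0$ and $q_1$ be unit vectors along $\pm s_{i-1}$ and $\pm w_{i-1}$. By (2.5) and (5.2), the signs can be chosen so that $p_i$ is a positive multiple of

$$s=q_0\cos\theta+q_1\sin\theta,\qquad 0<\theta<\frac\pi2,\qquad \tan\theta\le\frac{g_{i-1}\|w_{i-1}\|}{\epsilon\|s_{i-1}\|}. \tag{5.3}$$

The update is unchanged when the step is rescaled, so we use this unit vector in (3.1), with $b=1$. Let $q_1,q_2,\dots$ be the Lanczos basis of $K(E,q_1)$, and write $\alpha=q_1^TEq_1$ and $\eta_j=q_{j+1}^TEq_j>0$. If the basis ends at $q_j$, put $\eta_j=0$ and omit all terms containing this factor. Then

$$Eq_0=0,\qquad Eq_1=\alpha q_1+\eta_1q_2,\qquad a-1=\alpha\sin^2\theta .$$

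Define

$$\mu_j=\max\Big\{\frac{(z^Tq_{j+1})^2}{z^THz}:\ z\ne0,\ z\perp q_0,\dots,q_j\Big\}. \tag{5.4}$$

This is the diagonal element, corresponding to $q_{j+1}$, of the inverse of the compression of $H$ to $\{q_0,\dots,q_j\}^\perp$. Taking a Schur complement gives

$$\eta_2^2\mu_2=q_2^THq_2-1/\mu_1. \tag{5.5}$$

We say that $\mathcal P(i,m)$ holds if $2\le i\le N$, $w_{i-1}\ne0$, and the following conditions are satisfied.

(P1) $E=-vv^T+D+\tau q_1q_1^T$, where $D$ is symmetric, $\|D\|=O(\delta)$ and $Dv$ is negligible. No bound is imposed on the scalar $\tau$.

(P2) For some $\gamma\in(0,1]$, which may depend on $\delta$, we have $\eta_1=O(\gamma\delta)$ and $\eta_1^2\mu_1\ge\gamma^2/2$.

(P3) For some $k\ge1$ the space $W=\operatorname{span}(q_0,\dots,q_k)$ is hidden, and has an $m$-dimensional subspace on which $z^TEz\ge\kappa\delta\|z\|^2$. Here $\kappa>0$ is independent of $\delta$.

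Condition (P2) implies that $\eta_1>0$, whence $i<N$, and that

$$1/\mu_1=O(\delta^2). \tag{5.6}$$

In particular $\mu_1>1$, so that $E$ has a negative eigenvalue. Since $Eq_0=0$, the subspace in (P3) may be taken orthogonal to $q_0$, and so $k\ge m$.

We call the index $i$ *calm* if in addition, with the same $\gamma$,

$$c>1,\qquad \max(\alpha,0)=O(\gamma\delta),\qquad \gamma\sin\theta=O(\delta). \tag{5.7}$$

We call a step *low* if $a>1$ and $\sigma\le\bar\sigma$. At a low step, (2.7) and $ac\ge1$ give

$$0<g\le\frac{1/c-1}{a-1}\le1. \tag{5.8}$$

Hence $c<1$, and the step taken at a calm index is never low.

LEMMA 3. *$\mathcal P(2,n-2)$ holds and the index $2$ is calm. The matrix $E_2$ has exactly one negative eigenvalue, and $r_2=n-1$.*

*Proof.* The matrix $H_1=UU^T$ is tridiagonal, with $a_1=2$, $c_1=1$ and $w_1=t_1\delta e_2$. Thus $N\geq2$, $g_1=1+\sigma_1$ and $-1<\sigma_1\le M$. The matrix $E_2$ is obtained from $E_1$ by setting the first row and column to zero and adding $\sigma_1\delta^2e_2e_2^T$. Hence $q_j=\pm e_{j+1}$, and (P1) holds with $\tau=0$. Also $\eta_1=(1+2\delta)U_{33}$ and $\mu_1=U_{33}^{-2}$, which gives (P2) with $\gamma=1$.

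On $\operatorname{span}(e_2,\dots,e_{n-1})$ the diagonal elements of $E_2$ are $4\delta+O(\delta^2)$ and the adjacent elements are $\delta+O(\delta^2)$. This gives (P3) with $k=m=n-2$. It follows that $E_2$ has $n-2$ positive eigenvalues and one negative eigenvalue on $e_1^\perp=K(E_2,w_1)$, so that $r_2=n-1$.

Finally, $c_2>1$ by Lemma 2, $\alpha=O(\delta)$, and $\tan\theta\le(1+M)\delta/\epsilon$ by (5.3). ∎

LEMMA 4. *Suppose that $\mathcal P(i,m)$ holds with $m\ge1$ and $k\ge2$. Then $\mathcal P(i+1,m-1)$ holds. If $i$ is calm, then $\mathcal P(i+1,m)$ holds. If step $i$ is low, then $i+1$ is calm.*

*Proof.* By (P1), if $2\le j\le k$ then $\|Eq_j\|=O(\delta)$ and $v^TEq_j$ is negligible. As $\eta_kq_{k+1}$ is the component of $Eq_k$ orthogonal to $W$, the number $\eta_kv^Tq_{k+1}$ is negligible. If $\eta_k$ is not negligible we may therefore adjoin $q_{k+1}$ to $W$. After finitely many such enlargements we may assume that $\eta_k$ is negligible.

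Put $u=q_1\cos\theta-q_0\sin\theta$. Then $\Pi q_1=u\cos\theta$, and

$$w=(\alpha\cos\theta\;u+\eta_1q_2)\sin\theta\ne0. \tag{5.9}$$

Write $\hat w=w/\|w\|=u\cos\psi+q_2\sin\psi$, where $0<\psi<\pi$. Then

$$\alpha\cos\theta\sin\psi=\eta_1\cos\psi,\qquad \|w\|\sin\psi=\eta_1\sin\theta. \tag{5.10}$$

The vectors $q_0$ and $q_1$ for the index $i+1$ are $\pm s$ and $\pm\hat w$.

(a) *Verification of* (P1). Since $\alpha-\tau=O(\delta)$ and $q_1\in W$, we may alter $D$ so that $\tau=\alpha$. Then

$$E_+=\Pi(-vv^T+D)\Pi+D'+\tau_+\hat w\hat w^T,\qquad D'=\alpha\cos^2\theta\,(uu^T-\hat w\hat w^T),$$

for some scalar $\tau_+$. Now $\|uu^T-\hat w\hat w^T\|=\sin\psi$, so that $\|D'\|\le\eta_1$ by (5.10). The symmetric matrix $D'$ has its range in $W$, and so $D'v$ is negligible. Since $\Pi v-v$ is also negligible, (P1) follows.

(b) *Verification of* (P2). Take $\gamma_+=\sin\psi$. The new coefficient $\eta_1^+$ is the length of the component, orthogonal to $s$ and $w$, of

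$$E\hat w=\cos\psi\cos\theta\,Eq_1+\sin\psi\,Eq_2 .$$

The vector $Eq_1=Es/\sin\theta$ lies in the span of $s$ and $w$. Hence $\eta_1^+=O(\gamma_+\delta)$.

If $z\perp q_0,q_1,q_2$, then $z\perp s,w$, and

$$z^TH_+z=z^THz,\qquad z^TH_+\hat w=\eta_2\sin\psi\;z^Tq_3 .$$

Using these vectors in (5.4) at the index $i+1$, and then (5.5) and (5.6), we obtain

$$(\eta_1^+)^2\mu_1^+\ge\gamma_+^2\eta_2^2\mu_2=\gamma_+^2(1+O(\delta))\ge\gamma_+^2/2.$$

(c) *A positive subspace of $W$.* If $z\perp q_0,q_1$, then

$$z^TE_+z=z^TEz+\sigma\eta_1^2\sin^2\theta\,(z^Tq_2)^2. \tag{5.11}$$

Apply this to a vector attaining $\mu_1$. Since $H_+$ is positive definite,

$$\sigma\eta_1^2\sin^2\theta>-1/\mu_1. \tag{5.12}$$

Take the subspace in (P3) orthogonal to $q_0$, and let $V$ be its intersection with $q_1^\perp$. Then $\dim V\ge m-1$, and by (5.6), (5.11) and (5.12),

$$z^TE_+z\ge\tfrac12\kappa\delta\|z\|^2,\qquad z\in V. \tag{5.13}$$

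If $i$ is calm, let $V$ instead be spanned by those eigenvectors of the compression of $E$ to $W$ whose eigenvalues are at least $\kappa\delta$. Then $\dim V\ge m$ and $V\perp q_0$. Write $z_j=z^Tq_j$. A unit eigenvector with eigenvalue $\lambda\ge\kappa\delta$ satisfies

$$(\lambda-\alpha)z_1=\eta_1z_2 .$$

If $\alpha\le0$ this gives $(\lambda+|\alpha|)|z_1|\le\eta_1$. If $\alpha>0$ it gives $\lambda|z_1|\le\alpha+\eta_1$, where $\alpha=O(\gamma\delta)$. In both cases

$$z_1=O(\gamma),\qquad \alpha z_1=O(\gamma\delta),$$

and by linearity these estimates hold for all unit vectors $z\in V$.

It follows from them and (5.7) that the three numbers

$$z^Ts=z_1\sin\theta,\qquad z^TEs=(\alpha z_1+\eta_1z_2)\sin\theta,\qquad (z^Ts)\,s^TEs=\alpha z_1\sin^3\theta$$

are $O(\delta)$. Hence $z^T\Pi E\Pi z=z^TEz+O(\delta^2)$. Further, $z^Tw=O(\gamma\delta\sin\theta)$ by (5.9), while $\sigma\sin^2\theta>-2/\gamma^2$ by (5.12) and (P2). Thus $\sigma(z^Tw)^2\ge-O(\delta^2)$, and (5.13) holds for this $V$ as well.

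(d) *Verification of* (P3). We must transfer $V$ to a hidden space spanned by the new vectors $q_j^+$. Put $S_j=\operatorname{span}(s,Es,\dots,E^{j-1}s)$. By the proof of Theorem 1, $S_j=\operatorname{span}(q_0^+,\dots,q_{j-1}^+)$.

For $j\le k$ we have $S_j\oplus\mathbb Rq_0=\operatorname{span}(q_0,\dots,q_j)$. Thus $S_k$ is a hyperplane in $W$, and it contains $s$, $w$ and the vectors $Eq_j$ with $j<k$. Let $\nu$ be its unit normal in $W$, and put $\rho=\nu^TEq_k$. Then

$$E\nu=\rho q_k+\eta_k(\nu^Tq_k)q_{k+1},\qquad S_{k+1}=S_k+\mathbb R(\rho\nu+\eta_kq_{k+1}).$$

If $\rho$ is negligible, so is $E_+\nu=\Pi E\nu$. Orthogonal projection of $V$ on $S_k$ then changes $z^TE_+z$ by a negligible multiple of $\|z\|^2$, and does not increase lengths. By (5.13) it is injective, and (P3) holds with $W_+=S_k$.

If $\rho$ is not negligible, we may assume that $\eta_k/\rho$ is negligible. The map

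$$z\to z+(\nu^Tz)(\eta_k/\rho)q_{k+1}$$

takes $W$ onto $S_{k+1}$ and moves unit vectors negligibly, so that $S_{k+1}$ is hidden. Since $E_+q_{k+1}=\Pi Eq_{k+1}$ is bounded by (P1), the map also changes $z^TE_+z$ by a negligible multiple of $\|z\|^2$. Thus (P3) holds with $W_+=S_{k+1}$. In both cases the dimension of $V$ is retained.

(e) *Low steps.* Let step $i$ be low, so that $\alpha>0$. Let $Q$ be the orthogonal projector on $\{q_0,q_1\}^\perp$. The matrix $\bar E=E-Eq_1q_1^TE/\alpha$ annihilates $q_0$ and $q_1$, and by (3.2)

$$E_+\preceq\bar E=Q\bar EQ\preceq QEQ .$$

It follows that $\alpha_+\le\sin^2\psi\;q_2^TEq_2=O(\gamma_+\delta)$, and that

$$\hat w^TH_+^{-1}\hat w\ge\hat w^T(I+QEQ)^{-1}\hat w=\cos^2\psi+\mu_1\sin^2\psi>1 .$$

As in the proof of Lemma 2, the last inequality gives $c_+>1$. Finally, (5.3), (5.8) and (5.10) give

$$\gamma_+\tan\theta_+\le g\|w\|\sin\psi/\epsilon\le\eta_1/\epsilon=O(\delta).$$

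Hence $i+1$ is calm. ∎

*Proof of Theorem 5.* Start from Lemma 3 with $m_2=n-2$, and apply Lemma 4 as long as $m_i\ge2$. Take $m_{i+1}=m_i$ if $i=2$ or step $i-1$ is low, for then $i$ is calm. Otherwise take $m_{i+1}=m_i-1$. Since $\mathcal P(i,m_i)$ implies $i<N$, we arrive at an index $J<N$ with $m_J=1$.

Each of the $n-3$ reductions of $m_i$ was preceded by a step that is not low, and these steps lie among $2,\dots,J-2$. There is one further such step. For if $J=2$ or step $J-1$ is low, then $J$ is calm and step $J$ is not low; otherwise step $J-1$ serves. Thus at least $n-2$ of the steps $2,\dots,J$ are not low.

Some of these may be SR1 steps with $a<1$, which we call *upward*. To account for them, let $n_i$ be the number of negative eigenvalues of $E_i$. By (3.2), an upward step decreases $n_i$ by one, a low step other than an SR1 step increases it by at most one, and no other step with $a\ne1$ increases it. A step with $a=1$ does not increase it either, since then

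$$E_+=X^TEX,\qquad X=\Pi+\tfrac12\sigma sw^T .$$

Suppose that there are upward steps among $2,\dots,J$, and let $j$ be the last. Then $\mathcal P(j+1,0)$ holds. This is already known if $j<J$. If $j=J$, then $\alpha<0$, so that (P3) with $m=1$ forces $k\ge2$, and Lemma 4 applies. Hence $n_{j+1}\ge1=n_2$. Among the steps $2,\dots,J$, the low steps that do not use the SR1 formula are therefore at least as numerous as the upward steps.

It follows that at least $n-2$ of the steps $2,\dots,J$ do not use the SR1 formula. By Lemma 3 and the corollary to Theorem 1, exactly $n-1$ of the steps $2,\dots,N-1$ do use it. Thus $N-2\ge2n-3$, contrary to the assumption that $N\le2n-2$. ∎

Theorems 3 and 5 determine the best worst-case count for $n\ge3$ when the step lengths are arbitrary and a random choice of parameter is allowed. We have not decided whether a deterministic rule can guarantee $2n-1$ in the exceptional cases with $a_i=1$. Nor does Theorem 5 determine the best count for step lengths prescribed in advance, since the parameter can then be used to steer $c_{i+1}$ towards $t_{i+1}$.

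All these results concern exact arithmetic. The problem (5.1) is extremely ill-conditioned, and the parameter of Algorithm A can be very large when $a_i$ is near one or $d_i$ is small. The algorithms have not been tested numerically, and for nonquadratic functions we claim only their stability.

**References**

1. A. ANSARI-ÖNNESTAM & A. FORSGREN, "Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems," arXiv:2407.03072.
2. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368–381.
3. W. C. DAVIDON, "Optimally conditioned optimization algorithms without line searches," *Math. Programming*, v. 9, 1975, pp. 1–30.
4. L. C. W. DIXON, "Conjugate directions without linear searches," *J. Inst. Math. Appl.*, v. 11, 1973, pp. 317–328.
5. R. FLETCHER, "A new approach to variable metric algorithms," *Comput. J.*, v. 13, 1970, pp. 317–322.
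6. A. FORSGREN & T. ODLAND, "On exact linesearch quasi-Newton methods for minimizing a quadratic function," *Comput. Optim. Appl.*, v. 69, 2018, pp. 225–241.
7. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
8. G. H. GOLUB & C. F. VAN LOAN, *Matrix Computations*, 4th ed., Johns Hopkins Univ. Press, Baltimore, 2013.
9. T. G. KOLDA, D. P. O'LEARY & L. NAZARETH, "BFGS with update skipping and varying memory," *SIAM J. Optim.*, v. 8, 1998, pp. 1060–1083.
10. L. LUKŠAN, "Computational experience with improved variable metric methods for unconstrained minimization," *Kybernetika*, v. 26, 1990, pp. 415–431.
11. J. L. NAZARETH, "Analogues of Dixon's and Powell's theorems for unconstrained minimization with inexact line searches," *SIAM J. Numer. Anal.*, v. 23, 1986, pp. 170–177.
12. J. NOCEDAL & S. J. WRIGHT, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.
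13. M. J. D. POWELL, "On the convergence of the variable metric algorithm," *J. Inst. Math. Appl.*, v. 7, 1971, pp. 21–36.
14. M. J. D. POWELL, "Quadratic termination properties of minimization algorithms. I, II," *J. Inst. Math. Appl.*, v. 10, 1972, pp. 333–342, 343–357.
15. M. J. D. POWELL, "Quadratic termination properties of Davidon's new variable metric algorithm," *Math. Programming*, v. 12, 1977, pp. 141–147.
16. M. J. D. POWELL, "How bad are the BFGS and DFP methods when the objective function is quadratic?" *Math. Programming*, v. 34, 1986, pp. 34–47.
17. Y. ZHANG & R. P. TEWARSON, "Quasi-Newton algorithms with updates from the preconvex part of Broyden's family," *IMA J. Numer. Anal.*, v. 8, 1988, pp. 487–509.
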